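# Global Stability Limits on Passivity Indices in Lossless Power Systems: A Shortest-Vector Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yang, Liu, Wang and Shen certified local stability of a power system by a lower bound on the passivity index of each bus, and conjectured that larger indices give a larger stability region. This paper shows that global stability can impose an *upper* bound on the same indices. We treat lossless networks with their angle-droop and quadratic voltage-droop controllers. In a short-line regime with bounded loads, the equilibrium is globally stable when the sum of the indices is below $(1024\pi^2/27)\Lambda$, and is not when the sum is above it, up to a vanishing error. Here $\Lambda$ is the squared length of a shortest vector in an explicit lattice of pole slips. This disproves the conjecture on every connected topology. Three-bus systems exist in which raising one index destroys and restores global stability any prescribed number of times. Deciding global stability of an unloaded path is NP-hard under randomized reductions, even with an arbitrary constant margin. In contrast, at no load and with equal angle gains, an explicit formula gives the required gain within a factor proportional to the maximum degree.

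## I. INTRODUCTION

A grid code for many independent devices should say how much control effort each one must provide. Yang, Liu, Wang and Shen [1] measure this effort by an output-differential passivity index $\sigma_i$. For lossless networks, they prove local stability when every $\sigma_i$ exceeds a network quantity $-\lambda$. On the evidence of simulations, they also conjecture that the stability region grows with the indices, up to saturation [1, Sec. III-C]. If so, a device could never do harm by providing more than it is asked for.

One line of later work refines the local certificate, through matrix-valued indices [2], bus-level small-signal tests [3], or conditions for sets of equilibria [4]. These results do not determine when the stability region is the whole state space.

A second line concerns global behavior. With fixed voltages, decentralized integral control drives every trajectory to the set of equilibria [5], which may contain undesired points. Sufficient conditions for almost global stability are known for other controllers [6], [7]. Multiple power flow solutions are commonly classified by winding numbers around cycles [8]. The integers in this paper instead count turns stored in the controllers, and they matter even on trees.

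On the computational side, global stability is intractable for general polynomial vector fields [9], [10], and AC feasibility is NP-hard on trees [11]. These results do not cover a system that has a known equilibrium and an energy function, and that already passes the test of [1].

This paper determines when the design of [1] is globally stable, for lossless networks with quadratic voltage droop and in the two regimes below. There are three contributions.

- **A sharp threshold.** For short lines and bounded loads, global stability is decided by comparing $\sum_i\sigma_i$ with a shortest lattice vector (Theorem 2). The inequality runs opposite to the conjecture. For arbitrary lines at no load with equal angle gains, we give two-sided bounds independent of the network size (Theorem 4).
- **Dependence on arithmetic.** In the short-line regime, commensurate angle gains can be much worse than incommensurate ones. On a three-bus path, golden-ratio gains beat equal gains by an unbounded factor and are optimal up to a constant (Propositions 5 and 6).
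- **A computational lower bound.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time test, distributed or centralized, decides global stability within any constant margin, even on an unloaded path (Theorem 8).

Section II gives the model, Section III the thresholds, and Section IV their consequences for design. Section V checks a two-bus example by hand, and Section VI concludes. The proofs are in the appendices.

*Notations*: $\mathbf 1$ is the all-ones vector, $e_i$ is a unit vector, and $\theta_{ij}:=\theta_i-\theta_j$. For a positive semi-definite matrix $A$, $A^+$ is its pseudoinverse and $\|x\|_A^2:=x^TAx$. A sum over $\mathcal E$ counts each line once.

## II. PRELIMINARIES AND FORMULATIONS

### A. Modeling the Power Network

Let $(\mathcal V,\mathcal E)$ be a connected graph with $n\ge2$ buses, line susceptances $b_{ij}>0$ and weighted Laplacian $L$. Write $y=(\theta,V)\in\mathbb R^n\times\mathbb R^n_{>0}$ and $v_i=V_ie^{\sqrt{-1}\theta_i}$. The network energy is

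$$W(y)=\tfrac12\sum_{\mathcal E}b_{ij}|v_i-v_j|^2=\sum_{\mathcal E}b_{ij}\Big[\tfrac12(V_i-V_j)^2+V_iV_j(1-\cos\theta_{ij})\Big].$$

Its derivatives in $\theta_i$ and $V_i$ are the active power and the reactive current,

$$P_i=\sum_jb_{ij}V_iV_j\sin\theta_{ij},\qquad q_i=\frac{Q_i}{V_i}=\sum_jb_{ij}(V_i-V_j\cos\theta_{ij}).$$

Summation gives

$$\sum_iP_i=0,\qquad \sum_iV_iq_i=2W,\qquad \sum_iq_i=\sum_{\mathcal E}b_{ij}(V_i+V_j)(1-\cos\theta_{ij}).\tag{1}$$

We use Thomson's principle [12]: line flows $F_{ij}$ with net injections $P$ satisfy $P^TL^+P\le\sum_{\mathcal E}F_{ij}^2/b_{ij}$, with equality on a tree.

### B. Modeling the Bus Dynamics

Given an operating point $y^*$, bus $i$ obeys

$$\begin{aligned}M_i\ddot\theta_i+D_i\dot\theta_i&=-a_i(\theta_i-\theta_i^*)-(P_i-P_i^*),\\ T_i\dot V_i&=-V_i\big[k_i(V_i-V_i^*)+q_i-q_i^*\big],\end{aligned}\tag{2}$$

where $M_i\ge0$ and $D_i,T_i,a_i,k_i>0$. We call $a_i$ the *angle gain* and $k_i$ the *voltage gain*.

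For $M_i=0$, this is the quadratic droop inverter of [1, Sec. IV-C], whose voltage loop comes from [13], with droop coefficients $1/a_i$ and $1/k_i$. For $M_i>0$, the angle loop is the PI-controlled swing equation of [1, Sec. IV-A]. All our results hold for every choice of $M_i,D_i,T_i$.

As in [1], angles are real numbers, since the controller remembers complete turns. We assume throughout that the voltage set-points are positive, that is,

$$g_i:=k_iV_i^*+q_i^*>0.$$

The storage functions of [1] show that (2) is strictly output-differential passive with every index below

$$\sigma_i:=\min\{a_i,k_i\}.$$

We call $\sigma_i$ the *index* of bus $i$. The local stability condition of [1] is

$$\sigma_i>-\lambda\quad\text{for all }i,\qquad \lambda:=\lambda_{\min}\big(\nabla^2W(y^*)\big).\tag{3}$$

**Remark 1.** A shunt capacitor $C_i$ adds $-\frac12C_iV_i^2$ to $W$. The closed loop is then the shunt-free one with $k_i$ replaced by $k_i-C_i$, and $\lambda$ falls by at most $\max_iC_i$. Shunts are absent unless mentioned.

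### C. Global Stability

**Definition 1.** The system is *globally asymptotically stable* (GAS) if the equilibrium at $y^*$ is stable and attracts every initial state with positive voltages. It is *trapped* if a nonempty open set of initial states is not attracted to that equilibrium.

A trapped system is thus not even almost globally stable. Define

$$U(y)=W(y)-W(y^*)-\nabla W(y^*)^T(y-y^*)+\tfrac12\sum_i\big[a_i(\theta_i-\theta_i^*)^2+k_i(V_i-V_i^*)^2\big].$$

A *rest point* is a point of $\mathcal Y:=\mathbb R^n\times\mathbb R^n_{\ge0}$ such that, for all $i$,

$$a_i(\theta_i-\theta_i^*)=P_i^*-P_i,\qquad V_iq_i=V_i(g_i-k_iV_i).\tag{4}$$

**Lemma 1.**

1. Suppose that every rest point has $\cos\theta_{ij}\ge0$ on all lines, and that $y^*$ is the only rest point with all voltages positive. Then the system is GAS.
2. Let $\mathcal K\subset\mathcal Y$ be closed, with $y^*\notin\mathcal K$ and boundary $\partial\mathcal K$ relative to $\mathcal Y$. If some $y\in\mathcal K$ with positive voltages has $U(y)<\inf_{\partial\mathcal K}U$, then the system is trapped.

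Appendix A gives the proof. It combines the energy argument of [1], [5] with a standard logarithmic test from Lotka–Volterra theory [14].

## III. GLOBAL STABILITY CONDITIONS

### A. The Lattice of Pole Slips

Suppose a disturbance advances bus $i$ by $m_i$ complete turns. The network cannot see this, but the controllers can. They respond with circulating power close to $-2\pi p(m)$, where

$$p_i(m):=a_i(m_i-\bar m),\qquad \bar m:=\frac{\sum_ia_im_i}{\sum_ia_i}.$$

The linear map $p$ has kernel $\mathbb R\mathbf 1$, so $p(\mathbb Z^n)$ is a lattice of rank $n-1$.

**Definition 2.** The *slip minimum* and the *critical total index* are

$$\Lambda:=\min_{m\in\mathbb Z^n\setminus\mathbb Z\mathbf 1}p(m)^TL^+p(m),\qquad \kappa^*:=\frac{1024\pi^2}{27}\,\Lambda .$$

The constant has a physical meaning. At a common voltage $V$, the circulating power consumes reactive power $4\pi^2p^TL^+p/V^2$. The voltage loops supply $V(1-V)\sum_ik_i$. Since $\max_VV^3(1-V)=27/256$, the cheapest slip can be sustained only if $\sum_ik_i\ge\kappa^*$. With weaker voltage loops, the voltage dips and the slip unwinds.

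### B. Short Lines: A Sharp Threshold

**Assumption 1 (Short lines).** For some $R\ge\max\{2,n\}$ and $\varepsilon>0$,

$$b_{ij}=w_{ij}/\varepsilon^2,\qquad a_i=\alpha_i/\varepsilon,\qquad w_{ij},\alpha_i,k_i\in[1/R,R],$$

$$|\theta_i^*|\le R\varepsilon^2,\qquad |V_i^*-1|\le R\varepsilon^2,\qquad g_i\ge1/R.$$

Active and reactive loads may therefore be of order one, like the voltage gains. The value of $\Lambda$ depends only on $(w,\alpha)$.

For examples we use *flat-voltage operating points*, $V^*=\mathbf 1$ and $\theta^*=\varepsilon^2\phi^*$ with $\phi^*$ fixed. They have $g_i\ge k_i$. By the choice of $\phi^*$, their active injections can tend to any balanced vector.

**Theorem 2 (Shortest-vector law).** There is an absolute constant $c$ such that the following holds under Assumption 1 with $\varepsilon\le R^{-c}$. Every bus has $\sigma_i=k_i$, condition (3) is satisfied, and:

1. if $\sum_i\sigma_i\le\kappa^*-1/R$, the system is GAS;
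2. if $\sum_i\sigma_i\ge\kappa^*+1/R$, the system is trapped, and it has a second equilibrium with all voltages above $0.7$.

Appendix B gives the proof.

On any connected topology, raising the indices through $\kappa^*$ therefore reduces the stability region from the whole state space to a proper subset. Saturation, which the conjecture of [1] allows, cannot account for this. The effect remains when all gains share one value, provided that shunt capacitors, small relative to the lines, are present.

**Proposition 3 (One common gain).** Fix any connected network with weights $w$ and any flat-voltage operating point. Let $b_{ij}=w_{ij}/\varepsilon^2$, place a capacitor $C=1/\varepsilon$ at each bus, and set $a_i=k_i=\sigma$ for all $i$. Let $\mu^*$ be $\kappa^*/n$, evaluated at $(w,\alpha=\mathbf 1)$, and fix $0<\mu_1<\mu^*<\mu_2$. For all small $\varepsilon$, both $\sigma=C+\mu_1$ and $\sigma=C+\mu_2$ satisfy (3). The system is GAS for the smaller value and trapped for the larger.

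The proof is at the end of Appendix B.

### C. Arbitrary Lines with Equal Angle Gains

Let $\Delta$ be the maximum degree, and define

$$\beta_i:=\sum_jb_{ij},\qquad Z:=\big(L+\mathrm{diag}\{k\}\big)^{-1},\qquad \Pi:=\max_i\sqrt{\beta_i\min\{\beta_i,1/Z_{ii}\}}.$$

The number $1/Z_{ii}$ is the steady-state short-circuit capacity at bus $i$.

**Theorem 4 (Equal angle gains).** Let $y^*=(0,\mathbf 1)$ and $a_i=a$ for all $i$, with arbitrary $b_{ij},k_i>0$. The system is GAS if $a\ge2\Pi/\pi$. It is trapped if $a\le\Pi/(72\Delta)$.

Appendix C gives the proof.

**Remark 2.** Here $\lambda=0$, so (3) accepts all positive gains. Global stability requires an angle gain of order $\Pi$ when the degree is bounded. Moreover, $\Pi$ is nondecreasing in every $k_i$. The cost of stiff voltage control thus also appears without a short-line limit.

## IV. LIMITS OF CONTROL DESIGN

### A. The Best Choice of Angle Gains

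The angle gains shape the lattice, so they can be chosen to raise $\kappa^*$. The next bound limits what this can achieve.

**Proposition 5.** Let $\mathcal T$ be the sum, over all spanning trees, of the product of their susceptances. Then

$$\Lambda\le(n-1)\left[\frac1{\mathcal T}\Big(\frac{\prod_ia_i}{\sum_ia_i}\Big)^2\right]^{1/(n-1)}.$$

**Proposition 6 (Three buses).** Consider the path with $w_{12}=N^2$, $w_{23}=1$, $\alpha=(\xi,1,1)$ and $k=\mu(\xi,1,1)$, at any flat-voltage operating point. Thus $\xi>0$ scales both gains of bus 1, and hence its index.

1. For every finite set $\Xi\subset\mathbb R_{>0}$, there are $N$ and $\mu$ with the following property. For all small $\varepsilon$, the system is GAS at each irrational $\xi\in\Xi$ and trapped at each rational $\xi\in\Xi$.
2. Equal gains, $\xi=1$, give $\Lambda\le1/N^2$. The golden ratio $\xi=(1+\sqrt5)/2$ gives $\Lambda\ge2/(5N+10)$. Every $\xi$ gives $\Lambda\le2/N$.

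Appendix D proves both propositions.

Interlacing rationals and irrationals in $\Xi$ gives any prescribed number of losses and recoveries of global stability. Part 2 shows that equal gains can be worse than detuned gains by a factor of order $N$. A related use of incommensurability, to suppress repeated minima, is known for superconducting interferometers [15].

### B. Hardness of Certification

A single feeder can reproduce the shortest-vector problem of an arbitrary integer lattice.

**Lemma 7.** Let $B$ be an integer matrix with $d$ independent columns, and let $\Lambda_0:=\min_{u\in\mathbb Z^d\setminus\{0\}}\|Bu\|^2$. One can compute in polynomial time a path with $2d+1$ buses and positive rational $w,\alpha$ such that $\Lambda_0/2\le\Lambda\le2\Lambda_0$.

The lemma is in the spirit of the approximation of general lattices by special ones in [16]. Its construction stores a lattice vector in the digits of a line flow.

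For an integer $\Gamma\ge1$, a *$\Gamma$-variant* of a system is obtained by multiplying each $b_{ij}$ and each $k_i$ by its own factor in $[1/\Gamma,\Gamma]$, and all $a_i$ by one common factor in that interval.

**Theorem 8 (Hardness).** Fix $\Gamma$. Consider systems (2) on a path, with rational data in binary and $y^*=(0,\mathbf 1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm distinguishes the following cases:

- every $\Gamma$-variant is GAS;
- every $\Gamma$-variant is trapped.

Appendix E proves the lemma and the theorem.

**Remark 3.** All these systems satisfy (3). The difficulty comes from unequal angle gains: if they are equal and $\Gamma\ge10$, Theorem 4 separates the two cases by testing whether $a\ge\Pi/15$. The reduction uses exponentially large parameter ratios and exact ratios between the angle gains. We do not claim strong NP-hardness.

## V. CASE STUDY

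Consider two unloaded buses with $y^*=(0,\mathbf 1)$, joined by a line with $b=1000$ p.u. and a capacitor $C=4$ p.u. at each end. Then $-\lambda=4$. Set all four gains to $\sigma>4$, and write $k=\sigma-4$ and $\vartheta=\theta_{12}$.

A rest point with a zero voltage has $P=0$, and hence $\theta=0$. Every other rest point has $\theta_1=-\theta_2$ and

$$V_1=V_2=V=\frac{k}{k+b(1-\cos\vartheta)},\qquad G(\vartheta):=\frac{\sigma\vartheta}{2}+bV^2\sin\vartheta=0.$$

We have $(bV^2\sin\vartheta)^2\le2bkV^3(1-V)\le27bk/128$. If $\sqrt{27bk/128}\le\pi\sigma/2$, every root has $|\vartheta|\le\pi$ and is therefore zero. Lemma 1 then gives global stability. This covers $\sigma=4.1$, where $4.6<6.4$, and $\sigma=100$, where $143<157$.

For $\sigma=8$, we have $V>0.76$ on $[2\pi-0.05,\,2\pi]$, and

$$G(2\pi-0.05)<25.2-28.8<0<G(2\pi).$$

The function $G$ is the derivative of $\min\{U:\theta_{12}=\vartheta\}$. Hence Lemma 1(2) applies to the set where $\theta_{12}$ lies in this interval.

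| Common index $\sigma$ | Condition (3) | Global behavior |
|---|---|---|
| 4.1 | holds | GAS |
| 8 | holds | trapped, with a second equilibrium circulating about 25 p.u. |
| 100 | holds | GAS |

## VI. CONCLUDING REMARKS

For the controllers (2) on short lossless lines, local stability asks for indices that are large enough, while global stability asks for their sum to be small enough. The first requirement is an eigenvalue computation. The second is a shortest-vector problem, and inherits its arithmetic sensitivity and computational hardness.

These results concern the entire stability region. They leave intact the lossless local theorem of [1] and the clearing times reported there for particular faults. The exponent in Theorem 2 has not been optimized. Losses, line dynamics, current limits and other voltage loops are not covered.

## APPENDIX A: PROOF OF LEMMA 1

The right-hand sides of (2) are $-\partial_{\theta_i}U$ and $-V_i\partial_{V_i}U$. They extend smoothly to $\mathcal Y$, and positive voltages stay positive. The energy $E=U+\frac12\sum_iM_i\dot\theta_i^2$ satisfies

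$$\dot E=-\sum_iD_i\dot\theta_i^2-\sum_i\frac{V_i}{T_i}(\partial_{V_i}U)^2\le0.$$

Since $W\ge0$, the energy is radially unbounded. By LaSalle's principle, the limit set $\Omega$ of any trajectory is a compact connected set of rest points with zero velocity.

1) By connectedness, either $\Omega=\{y^*\}$ or every point of $\Omega$ has a zero voltage. Consider the second case. At a point of $\Omega$, we have $\partial_{V_i}U=0$ if $V_i>0$, and

$$\partial_{V_i}U=-g_i-\sum_jb_{ij}V_j\cos\theta_{ij}\le-g_i\quad\text{if }V_i=0.$$

Hence, for all large times,

$$\frac{d}{dt}\sum_iT_i\ln V_i=-\sum_i\partial_{V_i}U\ge\tfrac12\min_ig_i>0.$$

This contradicts boundedness, so every trajectory converges to $y^*$. The energy strictly decreases along every nonconstant trajectory. The equilibrium is therefore its strict minimizer, and is stable.

2) Consider the states with positive voltages, $y$ in the interior of $\mathcal K$, and $E<\inf_{\partial\mathcal K}U$. They form a nonempty open set, and their trajectories cannot reach $\partial\mathcal K$. ∎

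## APPENDIX B: PROOFS OF THEOREM 2 AND PROPOSITION 3

Here $O(X)$ denotes a quantity of size at most $R^{c'}X$, and *bounded below* means at least $R^{-c'}$, for an absolute constant $c'$. Finitely many such constants occur, and $c$ is chosen large relative to all of them.

Put $\kappa=\sum_ik_i$, $L_w=\varepsilon^2L$ and $\hat p=\varepsilon p(m)$, so that $p^TL^+p=\hat p^TL_w^+\hat p$. The nonzero eigenvalues of $L_w$ lie in $[1/(Rn^2),\,2Rn]$. Assumption 1 and (1) give

$$P_i^*,\ q_i^*,\ g_i=O(1),\qquad \sum_iq_i^*=O(\varepsilon^2),\qquad \sum_ig_i=\kappa+O(\varepsilon^2).\tag{B.1}$$

Also $a_i\ge R\ge k_i$, so $\sigma_i=k_i$.

*Step 1: Local convexity.* In a direction $(x,\rho)$, the second differential of one line's energy is

$$b_{ij}\big[(\rho_i-\rho_j)^2+2\rho_i\rho_j(1-\cos\theta_{ij})+2(V_i\rho_j+V_j\rho_i)x_{ij}\sin\theta_{ij}+V_iV_jx_{ij}^2\cos\theta_{ij}\big].$$

Suppose that $V_i,V_j\in[\frac12,\frac32]$ and $|\theta_{ij}|\le1$. Minimizing over $x_{ij}$ shows that this expression is at least $-7b_{ij}\theta_{ij}^2(\rho_i^2+\rho_j^2)$, because $\frac12+\frac{10}{3\cos1}<7$. Thus

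$$\nabla^2W\ge-7\Theta I,\qquad \Theta:=\sum_{\mathcal E}b_{ij}\theta_{ij}^2.$$

At $y^*$ we have $\Theta=O(\varepsilon^2)$, which proves (3). Moreover, $U$ is strictly convex on the convex set

$$\mathcal N:=\{y:\ |V_i-1|\le\tfrac12\text{ for all }i,\ \ \Theta\le1/(8R)\}.$$

So $y^*$ is the only rest point in $\mathcal N$.

*Step 2: Bounds at any rest point.* Let $\bar V=\max_iV_i$. By (1) and (4),

$$0\le2W=\sum_iV_i(g_i-k_iV_i).\tag{B.2}$$

Hence $\bar V=O(1)$ and $W=O(\bar V)$. By connectedness,

$$|v_i-v_j|=O(\varepsilon\bar V^{1/2})\quad\text{for all }i,j.\tag{B.3}$$

In particular, $V_i=\bar V+O(\varepsilon)$. The flows $F_{ij}=b_{ij}V_iV_j\sin\theta_{ij}$ satisfy $|F_{ij}|\le b_{ij}\bar V|v_i-v_j|$. Thus $P_i=O(\bar V^{3/2}/\varepsilon)$, and (4) gives

$$\theta_i=O(\varepsilon+\bar V^{3/2}).\tag{B.4}$$

*Step 3: No slipped rest point below the threshold.* Suppose a rest point has $|\theta_{ij}|>1$ on some line. By (B.4), $\bar V$ is bounded below, and hence so is every $V_i$. By (B.3),

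$$\theta_i=\theta_1+2\pi m_i+O(\varepsilon)$$

for a nonconstant integer vector $m$.

Summing the angle equations gives $\sum_i\alpha_i(\theta_i-\theta_i^*)=0$. Therefore $\theta_i=2\pi(m_i-\bar m)+O(\varepsilon)$. It follows that $\hat p=O(1)$ and $\varepsilon P=-2\pi\hat p+O(\varepsilon)$. Thomson's principle and (B.2) now yield

$$4\pi^2\Lambda-O(\varepsilon)\le P^TL^+P\le2\bar V^2W=\kappa\bar V^3(1-\bar V)+O(\varepsilon)\le\tfrac{27}{256}\kappa+O(\varepsilon).$$

Since $4\pi^2\Lambda=\frac{27}{256}\kappa^*$, this is impossible when $\kappa\le\kappa^*-1/R$.

*Step 4: Uniqueness.* Take a rest point with positive voltages and $|\theta_{ij}|\le1$ on every line. Multiply its angle equations by $\theta_i$ and sum:

$$\sum_ia_i\theta_i^2+\sum_{\mathcal E}b_{ij}V_iV_j\theta_{ij}\sin\theta_{ij}=\sum_i\theta_i(P_i^*+a_i\theta_i^*)=O(\|\theta\|).\tag{B.5}$$

Both sums on the left are nonnegative. Hence $\theta=O(\varepsilon)$ and $\Theta=O(1)$. Dividing the voltage equations by $V_i$ and summing gives

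$$\sum_ik_iV_i+\sum_{\mathcal E}b_{ij}(V_i+V_j)(1-\cos\theta_{ij})=\kappa+O(\varepsilon^2).\tag{B.6}$$

The left side is at most $\bar V(\kappa+\Theta)$. So $\bar V$, and hence every $V_i$, is bounded below. Then (B.5) improves to $\Theta=O(\varepsilon)$, and (B.6) gives $V_i=1+O(\varepsilon)$. The point lies in $\mathcal N$ and equals $y^*$.

Steps 3 and 4 verify the hypotheses of Lemma 1(1), which proves part 1.

*Step 5: A trap above the threshold.* Let $m$ attain $\Lambda$. Comparison with $m=e_1$ shows that $\Lambda$ and $\hat p$ are $O(1)$. Use coordinates $(\psi,\phi,s,\rho)$ defined by

$$\theta=\theta^*+2\pi(m-\bar m\mathbf 1)+\psi\mathbf 1+\varepsilon\phi,\qquad V=s\mathbf 1+\varepsilon\rho,\qquad \alpha^T\phi=\mathbf 1^T\rho=0.$$

For $s,\phi,\rho=O(1)$, Taylor expansion and (B.1) give

$$U=U_0+\tfrac{\psi^2}{2}\sum_ia_i+\tfrac12\|\rho\|_{L_w}^2+\tfrac{s^2}{2}\|\phi\|_{L_w}^2+2\pi\hat p^T\phi+\tfrac\kappa2(s-1)^2+O(\varepsilon),$$

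where $U_0$ does not depend on the coordinates. Let $\phi_s$ solve $s^2L_w\phi_s=-2\pi\hat p$ with $\alpha^T\phi_s=0$. Completing the square,

$$U=U_0+\tfrac{\psi^2}{2}\sum_ia_i+\tfrac12\|\rho\|_{L_w}^2+\tfrac{s^2}{2}\|\phi-\phi_s\|_{L_w}^2+h(s)+O(\varepsilon),$$

$$h(s):=\tfrac\kappa2(s-1)^2-\frac{2\pi^2\Lambda}{s^2}.$$

We have $h'(\frac34)=-(\kappa-\kappa^*)/4$ and $h''\le\kappa$. Put $s_1=\frac34+\frac{\kappa-\kappa^*}{4\kappa}\in(\frac34,1)$. Then

$$h(\tfrac34)-h(s_1)\ge\frac{(\kappa-\kappa^*)^2}{32\kappa},\qquad h(2)-h(s_1)\ge\frac{15\kappa}{32},$$

and both gaps are bounded below. Let $s_0$ minimize $h$ on $[\frac34,2]$, and let

$$\mathcal K=\{\tfrac34\le s\le2,\ \ |\psi|\le1,\ \ \|\rho\|_{L_w}\le1,\ \ \|\phi-\phi_s\|_{L_w}\le1\}.$$

On every face of this compact set, $U$ exceeds its value at $(0,\phi_{s_0},s_0,0)$ by an amount that is bounded below. Also $y^*\notin\mathcal K$, since $m$ is nonconstant. Lemma 1(2) applies. A minimizer of $U$ on $\mathcal K$ is interior, so it is an equilibrium, and it has $V_i\ge\frac34-O(\varepsilon)>0.7$. ∎

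*Proof of Proposition 3.* By Remark 1, $\sigma=C+\mu$ gives the shunt-free system with $k_i=\mu$ and $\alpha_i=1+\varepsilon\mu$. Its total index is $n\mu$, and its critical total index is $(1+\varepsilon\mu)^2n\mu^*$. Apply Theorem 2 with a large fixed $R$. The capacitors lower $\lambda$ by at most $C$, so (3) also holds for the original system. ∎

## APPENDIX C: PROOF OF THEOREM 4

Let $K=\mathrm{diag}\{k\}$. The matrix $L+K$ is a nonsingular M-matrix, so $Z$ has nonnegative entries.

1) At any rest point, $Q_i=k_iV_i(1-V_i)$. Put $z_i=1-V_i^2$ and $\ell_i=\sum_jb_{ij}|v_i-v_j|^2$. Expansion gives $\ell_i=2Q_i+(Lz)_i$, and so

$$\big((L+K)z\big)_i=\ell_i+k_i(1-V_i)^2\ge\ell_i.$$

Thus $1-V_i^2\ge Z_{ii}\ell_i\ge0$ for every $i$. It follows that $|P_i|\le\beta_i$. By Cauchy–Schwarz, also $P_i^2\le V_i^2\beta_i\ell_i\le\beta_i/Z_{ii}$.

If $a\ge2\Pi/\pi$, we obtain $|\theta_i|=|P_i|/a\le\pi/2$. Then

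$$a\|\theta\|^2=-\sum_{\mathcal E}b_{ij}V_iV_j\theta_{ij}\sin\theta_{ij}\le0,$$

so $\theta=0$. If all voltages are positive, then $(L+K)(V-\mathbf 1)=0$ and $V=\mathbf 1$. Lemma 1(1) applies.

2) Let bus $i$ attain $\Pi$, and choose a neighbor $j$ with $b:=b_{ij}\ge\beta_i/\Delta$. Write $\theta=2\pi(e_i-e_j)+x$. Then

$$U(\theta,V)=4\pi^2a+2\pi a\,x_{ij}+U(x,V).$$

Dropping nonnegative terms gives two bounds:

$$U(x,V)\ge\tfrac12\|V-\mathbf 1\|_{L+K}^2\ge\frac{(1-V_i)^2}{2Z_{ii}},\qquad U(x,V)\ge\tfrac b2V_i^2\sin^2x_{ij}.$$

Let $\eta=\min\{1,(bZ_{ii})^{-1/2}\}$ and $\mathcal K=\{y\in\mathcal Y:V_i\ge\frac12,\ |x_{ij}|\le\eta\}$. Then $y^*\notin\mathcal K$, and $b\eta\ge\Pi/\Delta\ge72a$. Since $\sin^2\eta\ge0.7\eta^2$, on $\partial\mathcal K$ we have

$$U(x,V)\ge0.7\,b\eta^2/8\ge6.3\,a\eta.$$

Therefore $U(\theta,V)\ge4\pi^2a+(6.3-2\pi)a\eta$ on $\partial\mathcal K$. This exceeds the value $4\pi^2a$ at $x=0$, $V=\mathbf 1$. Lemma 1(2) applies. ∎

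## APPENDIX D: PROOFS OF PROPOSITIONS 5 AND 6

*Proposition 5.* Normalize $m_n=0$, and let a prime denote deletion of index $n$. Then

$$p'=\Big(\mathrm{diag}\{a'\}-\frac{a'a'^T}{\sum_ia_i}\Big)m',\qquad p^TL^+p=p'^T(L')^{-1}p'.$$

The matrix in parentheses has determinant $\prod_ia_i/\sum_ia_i$. The matrix-tree theorem gives $\det L'=\mathcal T$. The lattice thus has Gram determinant $\mathcal D=(\prod_ia_i/\sum_ia_i)^2/\mathcal T$. By Minkowski's theorem [17], a lattice of rank $d$ has a nonzero vector of squared length at most $d\,\mathcal D^{1/d}$. ∎

*Proposition 6.* Normalize $m_3=0$, so that $\bar m=(\xi m_1+m_2)/(\xi+2)$. The form to be minimized is

$$J_N(m)=\frac{\xi^2(m_1-\bar m)^2}{N^2}+\bar m^2.$$

1) If $\xi=r/r'$ with positive integers $r,r'$, then $m=(r',-r,0)$ gives $N^2\Lambda\le r^2$.

If $\xi$ is irrational, then $N^2\Lambda\to\infty$ as $N\to\infty$. Indeed, $N^2J_N\ge J_1$ for $N\ge1$, and $J_1$ is positive definite in $(m_1,m_2)$. So only finitely many nonzero $m$ can have $N^2J_N$ below a given bound, and each of them has $\bar m\ne0$.

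Set $\mu=A/N^2$, where $A>0$ and $2A>375r^2$ for each rational element of $\Xi$. Note that $374<1024\pi^2/27<375$. For large $N$, the total index $\mu(\xi+2)$ exceeds $\kappa^*$ at the rational elements and is below $\kappa^*$ at the irrational ones. Apply Theorem 2 with one $R$ for all of $\Xi$.

2) The first claim is the case $r=r'=1$. The last is Proposition 5 with $\mathcal T=N^2$. For the golden ratio, $\xi+2=\sqrt5\,\xi$, and

$$m_2^2+m_1m_2-m_1^2=(\xi m_1+m_2)\big((\xi-\sqrt5)m_1+m_2\big)=5\bar m^2-5\xi\bar m(m_1-\bar m).$$

The left side is a nonzero integer. The right side has absolute value at most $5(1+N/2)J_N(m)$. ∎

## APPENDIX E: PROOFS OF LEMMA 7 AND THEOREM 8

*Construction.* Apply rational Gram–Schmidt orthogonalization to the columns of $B$ in reverse order, and clear denominators. In polynomial time this gives

$$\|Bu\|^2=\sum_{\ell=1}^dc_\ell z_\ell^2,\qquad z=Hu,$$

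where the $c_\ell>0$ are rational and $H$ is a lower triangular integer matrix with positive diagonal.

Let $A=4\|Be_1\|^2\ge4\Lambda_0$. Let $h$ be the least integer that bounds $A$ and all $|H_{j\ell}|$, $c_\ell$ and $\sqrt{A/c_\ell}$. Put $X=(4h)^d$ and $N=128\,d\,h^2X^2$.

Line $e$ joins buses $e$ and $e+1$. Set $\alpha_{2d+1}=1$ and, for $1\le\ell\le d$,

$$\alpha_{2\ell-1}=\sum_{j\ge\ell}H_{j\ell}N^{-j},\qquad \alpha_{2\ell}=N^{-\ell},\qquad \frac1{w_{2\ell-1}}=c_\ell N^{2\ell},\qquad \frac1{w_{2\ell}}=N^{2\ell+1}.$$

These numbers have polynomial bit length. They are positive, since $\alpha_{2\ell-1}\ge N^{-\ell}(1-2h/N)$. Also $\sum_i\alpha_i\le2$.

Normalize $m_{2d+1}=0$. The form to be minimized is

$$J(m)=\sum_e\frac{f_e^2}{w_e},\qquad f_e=\sum_{i\le e}\alpha_i(m_i-\bar m).$$

*Two estimates.* Given $m$, define $u_\ell=m_{2\ell-1}$, $z=Hu$, and

$$S_\ell=\sum_{i\le\ell}|u_i|,\qquad r_\ell=\sum_{j>\ell}N^{\ell-j}\sum_{i\le\ell}H_{ji}u_i,\qquad\text{so that}\quad |r_\ell|\le\frac{2hS_\ell}{N}.$$

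If $\bar m=0$ and $m_{2j}=-z_j$ for all $j<\ell$, the leading digits cancel:

$$N^\ell f_{2\ell-1}=z_\ell+r_\ell,\qquad N^\ell f_{2\ell}=z_\ell+m_{2\ell}+r_\ell.\tag{E.1}$$

For the first estimate, suppose that $|z_j|\le h+|r_j|$ for all $j\le\ell$. Since $H_{jj}\ge1$, we get $|u_j|\le h+S_j/2+hS_{j-1}$. Hence $S_j+1\le4h(S_{j-1}+1)$, and so

$$S_\ell\le X,\qquad |r_\ell|\le2hX/N\le\tfrac12.\tag{E.2}$$

For the second, call $m$ *exact* if $m_{2\ell}=-z_\ell$ for all $\ell$. An exact $m$ has $\sum_i\alpha_im_i=0$, and (E.1) gives

$$J(m)=\sum_\ell c_\ell(z_\ell+r_\ell)^2+N\sum_\ell r_\ell^2.$$

If (E.2) also holds for all $\ell$, the triangle inequality yields

$$\Big|\sqrt{J(m)}-\|Bu\|\Big|\le\Big(2N\sum_\ell r_\ell^2\Big)^{1/2}\le2hX\sqrt{2d/N}=\tfrac14.\tag{E.3}$$

*Upper bound.* A vector $u$ attaining $\Lambda_0$ has $|z_\ell|\le h$ for all $\ell$. Its exact extension $m$ therefore satisfies (E.2) and (E.3). Thus $\sqrt\Lambda\le\sqrt{\Lambda_0}+\frac14$. Since $\Lambda_0\ge1$, this also gives $\Lambda\le A$.

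*Lower bound.* Let $m\ne0$ attain $\Lambda$, so that $J(m)\le A<N/4$. We have $f_{2d}=\bar m$ and $\sum_i\alpha_im_i\in N^{-d}\mathbb Z$. If $\bar m\ne0$, the last line alone contributes at least $N/4$. Hence $\bar m=0$.

We show by induction on $\ell$ that $|z_\ell|\le h+|r_\ell|$ and $m_{2\ell}=-z_\ell$. Assume both statements for smaller indices, so that (E.1) holds.

- Line $2\ell-1$ gives $c_\ell(z_\ell+r_\ell)^2\le A$. This proves the first statement, and hence (E.2).
- Line $2\ell$ gives $|z_\ell+m_{2\ell}+r_\ell|<\frac12$. Since $|r_\ell|\le\frac12$, the integer $z_\ell+m_{2\ell}$ is zero.

So $m$ is exact, and $u\ne0$ because $m\ne0$. By (E.3), $\sqrt\Lambda\ge\sqrt{\Lambda_0}-\frac14$. With $\Lambda_0\ge1$, the two bounds prove Lemma 7. ∎

*Proof of Theorem 8.* We use Khot's theorem [18]. For every constant $\gamma$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm distinguishes $\Lambda_0\le\varrho$ from $\Lambda_0>\gamma^2\varrho$, given $B$ and a rational $\varrho>0$.

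Take $\gamma=5\Gamma^4$. Build the path of Lemma 7, and set $k_i=1600\,\Gamma^4\varrho/n$. Passing to a $\Gamma$-variant changes $\sum_ik_i$ by a factor of at most $\Gamma$, and $\Lambda$ by a factor of at most $\Gamma^3$, in either direction. Every variant therefore satisfies

$$\Lambda_0\le\varrho\ \Longrightarrow\ \kappa^*\le750\,\Gamma^3\varrho<1600\,\Gamma^3\varrho\le\sum_ik_i,$$

$$\Lambda_0>\gamma^2\varrho\ \Longrightarrow\ \sum_ik_i\le1600\,\Gamma^5\varrho<4675\,\Gamma^5\varrho\le\kappa^*.$$

Choose an integer $R\ge1/\varrho$, of polynomial bit length, such that the bounds in Assumption 1 hold for all variants. Set $\varepsilon=R^{-\lceil c\rceil}$, $b=w/\varepsilon^2$ and $a=\alpha/\varepsilon$. These data also have polynomial bit length. By Theorem 2, all variants are trapped in the first case, and all are GAS in the second. ∎
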